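# The Injectivity Radius Is a Sharp Threshold for Predicting Agent Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maggioni, Miller, Qiu and Zhong showed that an accurate estimate of the interaction kernel of an agent system on a manifold gives accurate trajectories, provided the interaction range is smaller than the injectivity radius. We show that this hypothesis is sharp. On every flat torus of dimension at least two, and on every closed orientable hyperbolic surface, any range above the injectivity radius makes uniformly consistent prediction impossible. Two kernels arbitrarily close in $C^\infty$ can generate identical noiseless data while their trajectories differ by a fixed amount with a fixed probability. If observations after time zero have finite precision, the minimax prediction risk does not tend to zero. Conversely, on any closed manifold, prediction is stable for kernels that keep one sign beyond the injectivity radius. For attractive kernels the exponent $2$ in the known trajectory bound becomes $2/3$, which is optimal.

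**Keywords:** Interacting Agent Systems | Cut Locus | Trajectory Prediction | Minimax Lower Bounds

## 1 Introduction

The law of interaction between agents is usually learned in order to predict their motion from new initial conditions. In Euclidean space, Grönwall's inequality turns an estimate of a Lipschitz law into such a prediction. On a manifold, agents interact along shortest geodesics, and these need not be unique.

Let $\mathcal M$ be a closed connected Riemannian manifold with injectivity radius $\iota$. Maggioni, Miller, Qiu and Zhong [1] study the system

$$\dot x_i=\frac1N\sum_{j=1}^N\phi\big(d_{\mathcal M}(x_i,x_j)\big)\,w(x_i,x_j),\qquad i=1,\dots,N, \tag{1}$$

where $w(x,y)$ is the initial velocity of the shortest geodesic that runs from $x$ to $y$ in unit time. They construct an estimator $\hat\phi$ from $M$ trajectories. For kernels that fall to zero at a range $R<\iota$, they prove [1, Theorem 4.3]

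$$\mathbb E\,d_{\rm trj}(X,\hat X)^2\le C\eta^2,\qquad \eta:=\|\phi(\cdot)\cdot-\hat\phi(\cdot)\cdot\|_{L^2(\rho_T)}. \tag{2}$$

Here $X$ and $\hat X$ are the true and estimated trajectories from a common random initial condition, and $\rho_T$ is the distribution of pairwise distances.

The cut locus has measure zero and (2) is an average, so one might expect the restriction on $R$ to be removable. We determine how far it can be relaxed.

| Kernel $\hat\phi$ on $[\iota,\operatorname{diam}\mathcal M]$ | Bound on $\mathbb E\,d_{\rm trj}^2$ |
|---|---|
| zero or nonpositive | $C\eta^2$ |
| nonnegative | $C\eta^{2/3}$, and the exponent is optimal |
| of both signs | in general, none that tends to $0$ with $\eta$ |

The last line is our main result. It holds for every $R>\iota$ and every $N\ge4$, on all flat tori of dimension at least two and all closed orientable hyperbolic surfaces, with independent uniform initial positions. The obstruction affects every predictor, including those that never estimate a kernel. It is also present at initial conditions whose trajectory is unique.

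It follows that the sphere is the only closed orientable surface of constant curvature on which interactions of range greater than $\iota$ can be predicted consistently.

### 1.1 Connections and Related Work

The framework of [1] extends the Euclidean one of [2]. Minimax rates for the kernel in a noisy regression model are obtained in [3]. Ananth and Yue [4] show that unconstrained potentials can fit their data and still produce wrong dynamics, using regions of exponentially small mass in high dimension. In our examples the dimension is fixed and the error is uniformly small with all its derivatives.

Geodesic opinion dynamics are studied in [5]. The mean-field well-posedness results of [6, 7] keep interacting pairs off the cut locus, and [7] uses semiconcavity of potentials that are attractive at long range. Euclidean bounded-confidence models are also discontinuous, but have unique solutions from almost every initial condition [8]. Theorem 4.2(a) shows that (1) can lose this property with a smooth kernel.

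Kernels of one sign give one-sided Lipschitz fields. The first line of the table then follows from a classical argument [9]. For expansive fields in $\mathbb R^n$, which correspond to the second line, [10, 11, 12] provide a Lipschitz backward flow, almost-everywhere forward uniqueness, stability under regularization, and $BV$ bounds for the transport equation. We add a linear bound on the mean diameter of the set of all approximate solutions, and deduce the sharp exponent in the norm of [1]. A static analogue for subdifferentials of convex functions appears in [13].

Loss of determinism where attracting sliding turns into repelling sliding is known in nonsmooth dynamics. Our local picture resembles the symmetric double fold of Jeffrey [14]. We show that the cut locus produces it in the gradient system (1), and that the outcome reads the sign of a kernel perturbation at a distance that varies with the initial condition. The statistical conclusions then use the Borsuk–Ulam method [15] and Assouad's hypercube method [16].

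## 2 Model Equations

| Symbol | Meaning |
|---|---|
| $d,\ \iota,\ \Delta$ | dimension, injectivity radius and diameter of $\mathcal M$ |
| $X=(x_1,\dots,x_N)$, $\ r_{ij}$ | a state, and $d_{\mathcal M}(x_i,x_j)$ |
| $\operatorname{dist}(X,Y)$ | $(\sum_i d_{\mathcal M}(x_i,y_i)^2)^{1/2}$ |
| $\operatorname{Sgn}a$ | $\{a/\lvert a\rvert\}$ if $a\neq0$, and $[-1,1]$ if $a=0$ |

### 2.1 Main model

Let $\mathcal K_{R,S}$ be the set of functions $\varphi$ on $[0,\Delta]$ with $\|\varphi\|_\infty+\operatorname{Lip}\varphi\le S$ and $\varphi(r)=0$ for $r\ge R$. Write $\mathcal K_S=\mathcal K_{\infty,S}$.

We call $\varphi$ *attractive* if $\varphi\ge0$ on $[\iota,\Delta]$, and *repulsive* if $\varphi\le0$ there. No sign is imposed on $[0,\iota)$. If $\iota=\Delta$, as on round spheres and projective spaces, every kernel is attractive or repulsive.

A repelling pair can be driven onto the cut locus from both sides and then has to slide along it. We therefore convexify (1) in the standard way. To a minimizing geodesic $\zeta:[0,1]\to\mathcal M$ from $x_i$ to $x_j$, associate the vector in $T_X\mathcal M^N$ with $i$th entry $\dot\zeta(0)$, $j$th entry $-\dot\zeta(1)$, and all other entries zero. Let $\Gamma_{ij}(X)$ be the convex hull of these vectors. A *solution* is a Lipschitz curve with

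$$\dot X_t\in F_\phi(X_t):=\frac1N\sum_{i<j}\phi(r_{ij})\,\Gamma_{ij}(X_t)\quad\text{for a.e. }t\in[0,T]. \tag{3}$$

Off the cut locus this is (1). Every Filippov solution of (1) solves (3), whatever value is assigned to $w$ on the cut locus. Thus a unique solution of (3) is also the unique Filippov solution.

The map $F_\phi$ has closed graph and compact convex values. Mollifying a measurable selection of each $\Gamma_{ij}$ at scale $1/k$, using a partition of unity, turns $F_\phi$ into a Lipschitz vector field $f^k_\phi$. We use the standard closure theorem for differential inclusions [9, §7] in the following form.

**(C)** If $\phi_k\to\phi$ uniformly, and $X^k$ are solutions for $\phi_k$ or integral curves of $f^k_{\phi_k}$, then a subsequence converges uniformly to a solution for $\phi$.

In particular, solutions exist forward and backward from every state.

## 3 Learning Framework

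### 3.1 Observations

Initial conditions are drawn independently from a law $\mu$ on $\mathcal M^N$, which is the normalized volume unless stated otherwise. Where solutions are not unique, probabilities refer to an arbitrary measurable choice of solution for each kernel. We observe $M$ trajectories at times $0=t_1<\dots<t_L\le T$.

The *exact data* are the states $X^m_{t_l}$ and all the numbers $\phi(r_{ij}(X^m_{t_l}))$. They determine $F_\phi$ at the observed states. They therefore determine the velocities, taken to be the least-norm elements of $F_\phi$; Appendix A shows that this element equals $\dot X_t$ at almost every time. Exact data are thus at least as informative as the observations in [1].

The *rounded data* are the exact data at time zero, together with any record of the remaining observations that takes finitely many values. The number of values may grow arbitrarily fast with $M$ and $L$. Floating-point storage is an example.

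### 3.2 Performance Measures

As in [1], we set

$$d_{\rm trj}(X,\hat X)^2=\frac1N\sup_{t\le T}\operatorname{dist}(X_t,\hat X_t)^2 .$$

The measure $\rho_T$ is the law of $r_{ij}(X_t)$ for the true dynamics, with $X_0\sim\mu$ and with $t$ and the pair $i<j$ chosen uniformly.

A *predictor* is a measurable map from the data and a new initial condition $X_0\sim\mu$ to a curve $\hat X$. The minimax risk for rounded data is

$$\mathfrak R_M(R)=\inf_{\hat X}\ \sup_{\phi\in\mathcal K_{R,S}}\mathbb E\,d_{\rm trj}(X,\hat X)^2 .$$

## 4 Learning Theory

This section states the results. The examples are constructed in Section 5, and the remaining proofs are in the Appendix.

### 4.1 Trajectory Estimation Error

**Theorem 4.1.** *Let $\mathcal M$ be closed and let $\mu$ have bounded density. Let $X,\hat X$ be solutions for $\phi,\hat\phi\in\mathcal K_S$ from $X_0\sim\mu$, and define $\eta$ as in (2). There is a constant $C$, depending only on $\mathcal M,N,S,T$ and the density bound, such that:*

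*(i) if $\hat\phi$ is repulsive, then $\mathbb E\,d_{\rm trj}(X,\hat X)^2\le C\eta^2$;*

*(ii) if $\hat\phi$ is attractive, then $\mathbb E\,d_{\rm trj}(X,\hat X)^2\le C\eta^{2/3}$;*

*(iii) if at least one of $\phi,\hat\phi$ is attractive or repulsive, then $\mathbb E\,d_{\rm trj}(X,\hat X)^2\le C\|\phi-\hat\phi\|_\infty$.*

*The exponents in (ii) and (iii) cannot be increased, even for three agents on a circle with both kernels attractive.*

Part (i) extends (2) to the endpoint $R=\iota$.

### 4.2 Impossibility of Prediction

**Theorem 4.2.** *Let $\mathcal M$ be a flat torus with $d\ge2$ or a closed orientable hyperbolic surface. Let $R>\iota$, $N\ge4$ and $S,T>0$. There are a smooth kernel $\phi_0\in\mathcal K_{R,S}$, a nonempty open set $\mathcal U\subset\mathcal M^N$ and $c>0$ with the following properties. In (b) and (c), $\mathcal V$ is the intersection of $\mathcal K_{R,S}$ with an arbitrary $C^\infty$ neighborhood of $\phi_0$.*

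*(a) From every point of $\mathcal U$, the kernel $\phi_0$ has two solutions with $d_{\rm trj}\ge2c$.*

*(b) Fix any finite set of training initial conditions, any finite set of observation times, and $\delta>0$. There are $\phi^+,\phi^-\in\mathcal V$, and training solutions for each, with identical exact data. The training solutions that start in $\mathcal U$ are unique. For all $X_0\in\mathcal U$ outside a set of measure at most $\delta$, both kernels have unique solutions, and $d_{\rm trj}(X^+,X^-)\ge2c$.*

*(c) For every $M$, every $L$ and every predictor based on rounded data, there is $\phi\in\mathcal V$ such that*

$$\mathbb P\big(\text{the solution }X\text{ from }X_0\text{ is unique, and }d_{\rm trj}(X,\hat X)\ge c\big)\ge\mu(\mathcal U)/3 .$$

The constant $c$ and the set $\mathcal U$ do not depend on $\mathcal V$, $M$, $L$ or the precision. Hence the lower bounds persist if the kernel is known in advance to any positive accuracy in any $C^k$ norm. By (b), no modulus of continuity can replace the right side of (2).

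### 4.3 Consistency

**Corollary 4.3.** *Let $N\ge4$. If $R\le\iota$ or $\iota=\Delta$, then $\mathfrak R_M(R)\to0$ as $M\to\infty$. On the manifolds of Theorem 4.2, $\inf_M\mathfrak R_M(R)>0$ for every $R>\iota$. In particular, on a closed orientable surface of constant curvature,*

$$\mathfrak R_M(R)\to0\iff R\le\iota\ \text{ or }\ \mathcal M\text{ is a sphere}.$$

## 5 Examples

### 5.1 Three Agents on a Circle

This example proves the last assertion of Theorem 4.1. Take $\mathcal M=\mathbb R/2\mathbb Z$, $N=3$ and $\phi(r)=3g(r)/r$. The function $g$ is smooth, equals $2$ near $1/3$, equals $1$ near $1$, and vanishes near $0$ and $2/3$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $\epsilon>0$ put

$$\hat g(r)=g(r)-\epsilon\,\chi\big((1-r)/\epsilon\big),\qquad\hat\phi(r)=3\hat g(r)/r .$$

Both kernels are attractive and lie in a class $\mathcal K_S$ independent of $\epsilon$.

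Near the state $(0,1,4/3)$, the variable $a=x_2-x_1-1$ satisfies

$$\dot a\in2g(1-|a|)\operatorname{Sgn}a+2,$$

and $\hat a$ satisfies the same inclusion with $\hat g$. Choose $T_0\le\min(T,1)$ and a neighborhood of this state, both independent of $\epsilon$, such that solutions starting there obey these inclusions up to time $T_0$.

Suppose also that $-\epsilon T_0<a(0)<0$. This event has probability at least $c_1\epsilon$. On it, $a$ is constant. In contrast, $\dot{\hat a}\ge2\epsilon$ while $-\epsilon\le\hat a\le0$, and $\dot{\hat a}\ge2$ when $\hat a>0$. So $\hat a$ is positive by time $T_0/2$, and $\hat a(T_0)\ge T_0$. Therefore $\mathbb E\,d_{\rm trj}^2\ge c_2\epsilon$.

The states with some $r_{ij}\ge1-2\epsilon$ have volume $O(\epsilon)$. The backward flow is Lipschitz by Lemma A.2, so $\rho_T([1-2\epsilon,1])=O(\epsilon)$. It follows that $\eta^2=O(\epsilon^3)$, while $\|\phi-\hat\phi\|_\infty=O(\epsilon)$. Both exponents are therefore optimal.

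### 5.2 Four Agents Near a Shortest Closed Geodesic

Let $\mathcal M$ be as in Theorem 4.2, with curvature $-\kappa^2\le0$. A shortest closed geodesic has length $2\iota$. In Fermi coordinates $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ about a lift of it, the universal cover has metric

$$\cosh^2(\kappa|v|)\,du^2+|dv|^2 .$$

The associated deck transformation is $(u,v)\mapsto(u+2\iota,v)$. Orientability is used here.

Fix a unit vector $\mathbf e$ and a small $b>0$. Let $X^*$ have entries

$$x_1=(0,0),\qquad x_2=(\iota,b\mathbf e),\qquad x_3=(\iota,0),\qquad x_4=(4\iota/3,0).$$

By Lemma A.3, for small $b$,

$$r_{23}=b<r_{34}=\iota/3<r_{24}<r_{14}=2\iota/3<r_{13}=\iota<r_{12}=:r_*<R .$$

Place any further agents so that no other pairwise distance equals $r_{12}$, $r_{13}$, $r_{23}$ or $r_{24}$. Choose a smooth function $g_0$ such that:

- $g_0=-1$ near $b$ and near $\iota$;
- $g_0(r)=r-r_*$ near $r_*$;
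- $g_0=0$ near $0$, near all other pairwise distances of $X^*$, and on $[R,\infty)$.

Let $I$ be a small open interval about $r_{24}$ on which $g_0=0$. We require that $\bar I\subset(0,\iota)$ contain no other pairwise distance of $X^*$. A *perturbation* is a smooth $\psi$ that vanishes outside $I$ and satisfies $|\psi|,|\psi'|\le1$. Set

$$\phi_{\epsilon\psi}(r)=\lambda N\,\frac{g_0(r)+\epsilon\psi(r)}{r}. \tag{4}$$

The kernel $\phi_0$ is the case $\epsilon=0$.

Informally, repulsion first traps agents 2 and 3 on the cut locus of agent 1. Agent 3 then pushes agent 2 along it. When $r_{12}$ passes $r_*$, agents 1 and 2 begin to attract each other along two equally short routes. Agent 4 exerts no force under $\phi_0$, but under a perturbation it decides which route is taken.

**Proposition 5.1.** *There are constants $\lambda,\epsilon_0,C_0,c>0$ with $\phi_0\in\mathcal K_{R,S/2}$, a nonempty open set $\mathcal U$, a continuous function $\varrho:\mathcal U\to I$ with null level sets, and two sets $W^\pm\subset\mathcal M^N$ at distance at least $2c\sqrt N$, such that the following holds. If $0<\epsilon\le\epsilon_0$, $\psi$ is a perturbation, $X_0\in\mathcal U$ and*

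$$\pm\psi(\varrho(X_0))>C_0\epsilon,$$

*then the solution for $\phi_{\epsilon\psi}$ from $X_0$ is unique on $[0,T]$, and $X_T\in W^\pm$.*

## 6 Conclusion

The trajectory bound of [1] extends to $R=\iota$ and to repulsive kernels of any range. For attractive kernels it holds with the optimal exponent $2/3$. Without a sign condition, prediction can fail for every $R>\iota$.

Three questions remain open here.

1. The construction uses a reflection symmetry of the cut locus. We do not know whether prediction fails on every manifold with $\iota<\Delta$.
2. The kernels in Theorem 4.2(b) depend on the training initial conditions. We have not proved the in-probability statement (c) for data of infinite precision at positive times.
3. The exponents in Theorem 4.1 are independent of $N$ and $d$, but our constants are not. We do not know whether (ii) holds uniformly in $N$.

## Appendix A. Preliminaries

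### A.1 One-Sided Estimates

Put $h=r_{ij}^2/2$. Let $o$ be the midpoint of a minimizing geodesic from $x_i$ to $x_j$. The function

$$Y\mapsto d_{\mathcal M}(y_i,o)^2+d_{\mathcal M}(y_j,o)^2$$

is smooth near $X$ and touches $h$ from above at $X$. By Hessian comparison, its Hessian there is bounded above by a constant depending only on $\mathcal M$. Its gradient is minus the vector associated with the geodesic in Section 2.1. Hence $h$ is uniformly semiconcave, and every element of $-\Gamma_{ij}(X)$ is a supergradient.

At a time when a solution $X_t$ and all the functions $r_{ij}^2(X_t)$ are differentiable, it follows that $\langle\xi,\dot X_t\rangle$ is constant over $\xi\in\Gamma_{ij}(X_t)$. It is then constant over $F_\phi(X_t)$, with value $|\dot X_t|^2$. So $\dot X_t$ is the least-norm element of $F_\phi(X_t)$.

**Lemma A.1.** *Let $\varphi\in\mathcal K_S$ be attractive, and let $\zeta:[0,\ell]\to\mathcal M^N$ be a unit-speed geodesic. For $\xi_0\in F_\varphi(\zeta(0))$ and $\xi_1\in F_\varphi(\zeta(\ell))$,*

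$$\langle\xi_1,\dot\zeta(\ell)\rangle-\langle\xi_0,\dot\zeta(0)\rangle\ge-C\ell. \tag{5}$$

*Proof.* Semiconcavity gives (5) for $\Gamma_{ij}$. Since $\Gamma_{ij}$ is bounded, the inequality survives multiplication by the nonnegative Lipschitz function $\varphi_+(r_{ij})$. It remains to treat $\varphi_-$, which vanishes on $[\iota,\Delta]$.

Suppose $0<r=r_{ij}<\iota$. Extend the geodesic from $x_i$ to $x_j$ by $(\iota-r)/2$ at each end, to points $x',x''$. The extension is still minimizing. Therefore

$$Y\mapsto\iota-d_{\mathcal M}(x',y_i)-d_{\mathcal M}(y_j,x'')$$

touches $r_{ij}$ from below at $X$. Hessian comparison gives $\operatorname{Hess}r_{ij}\ge-C/(\iota-r)$. With the upper bound above, this yields $|\operatorname{Hess}h|\le C/(\iota-r)$ on $\{r<\iota\}$.

Since $\varphi_-(r)\le S(\iota-r)$, the field $\varphi_-(r)\nabla h$ has uniformly bounded local Lipschitz constants on this open set. It extends continuously by zero to the complement, so it is globally Lipschitz. Summing over pairs proves (5). ∎

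Define the *defect* of a Lipschitz curve by

$$e_\varphi(X)=\int_0^T\min_{\xi\in F_\varphi(X_t)}|\dot X_t-\xi|\,dt .$$

**Lemma A.2.** *There is $A=A(\mathcal M,N,S,T)\ge1$ with the following property. Let $\varphi\in\mathcal K_S$, let $X,Y$ be Lipschitz curves, and put $\ell(t)=\operatorname{dist}(X_t,Y_t)$ and $e=e_\varphi(X)+e_\varphi(Y)$. For $0\le t\le t'\le T$,*

$$\ell(t)\le A\big(\ell(t')+e\big)\ \text{ if $\varphi$ is attractive},\qquad \ell(t')\le A\big(\ell(t)+e\big)\ \text{ if $\varphi$ is repulsive}.$$

*Proof.* Consider a time at which $X,Y,\ell$ are differentiable and $\ell>0$. Let $\zeta$ be a unit-speed minimizing geodesic from $X_t$ to $Y_t$. First variation bounds $\ell$ from above on both sides of this time, so

$$\ell'=\langle\dot Y,\dot\zeta(\ell)\rangle-\langle\dot X,\dot\zeta(0)\rangle .$$

In the attractive case, (5) shows that $\ell'+C\ell$ is at least minus the sum of the two defect integrands. This also holds almost everywhere on $\{\ell=0\}$. Integrating gives the first claim. The second follows by reversing time. ∎

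### A.2 Geometry Near a Shortest Closed Geodesic

In the coordinates of Section 5.2, the distance in the universal cover is $D(u-u',v,v')$. If $\kappa=0$, then $D(s,v,v')^2=s^2+|v-v'|^2$. Otherwise

$$\cosh\kappa D=\cosh\kappa v\,\cosh\kappa v'\,\cosh\kappa s-\sinh\kappa v\,\sinh\kappa v' .$$

In both cases $D$ is even in $s$, is smooth where positive, and has $\partial_sD>0$ for $s>0$. Its derivatives in $v$ and $v'$ vanish at $(\iota,0,0)$. For $b>0$ we also have $\omega:=\frac{d}{db}D(\iota,0,b\mathbf e)>0$.

**Lemma A.3.** *For small $v,v'$, the nearest points to $(u,v)$ in the orbit of $(u',v')$ under the deck group are all of the form $(u'+2k\iota,v')$, with $k\in\mathbb Z$.*

*Proof.* Let $p,q$ lie on the axis at distance at most $\iota$. Suppose $q'\ne q$ is in the orbit of $q$ and is no farther from $p$. Distinct points of an orbit are at least $2\iota$ apart. Equality therefore holds in the triangle inequality, and $p$ is the midpoint of $q$ and $q'$. Thus $q'$ is the translate of $q$ by $\pm2\iota$ along the axis. Compactness and discreteness extend the conclusion to small $v,v'$. ∎

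## Appendix B. Learning Theory: Proofs

### B.1 Trajectory Estimation Error

**Proposition B.1.** *Let $\varphi\in\mathcal K_S$ be attractive and let $\epsilon>0$. There is a Borel function $\Omega_\epsilon$ on $\mathcal M^N$ with $\int\Omega_\epsilon\,d\mathrm{vol}\le C\epsilon$ such that any two curves starting at $X_0$, each of defect at most $\epsilon$, satisfy $d_{\rm trj}\le\Omega_\epsilon(X_0)$.*

*Proof.* We may assume $\epsilon\le1$. By Lemma A.2, exactly one solution ends at a given state $Z$ at time $T$. Its initial point $\Psi(Z)$ is an $A$-Lipschitz function of $Z$.

The backward time-$T$ flows $\Psi_k$ of $f^k_\varphi$ are homeomorphisms. By (C) and backward uniqueness, they converge uniformly to $\Psi$. Fix $k$ with $\sup\operatorname{dist}(\Psi_k,\Psi)<A\epsilon$, and put

$$G=\Psi_k^{-1}\big(B(X_0,2A\epsilon)\big),\qquad V(X_0)=\operatorname{vol}\Psi^{-1}\big(B(X_0,4A\epsilon)\big).$$

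The set $G$ is connected. The map $\Psi$ sends its $\epsilon$-neighborhood into $B(X_0,4A\epsilon)$, so that neighborhood has volume at most $V(X_0)$.

Let $X,Y$ be two curves as in the statement. Comparing $X$ with the exact solution that ends at $X_T$ gives $\operatorname{dist}(\Psi(X_T),X_0)\le A\epsilon$. Hence $X_T\in G$, and likewise $Y_T\in G$.

Put $\ell=\operatorname{dist}(X_T,Y_T)$. By connectedness, $G$ contains points at distances $0,2\epsilon,\dots,2\epsilon\lfloor\ell/2\epsilon\rfloor$ from $X_T$. The open $\epsilon$-balls about these points are disjoint. Consequently $\ell\le C\epsilon^{1-Nd}V(X_0)$. By Fubini's theorem,

$$\int V\,d\mathrm{vol}=\int\operatorname{vol}B(\Psi(Z),4A\epsilon)\,d\mathrm{vol}(Z)\le C\epsilon^{Nd}.$$

Finally, Lemma A.2 gives $d_{\rm trj}(X,Y)\le A(\ell+2\epsilon)$. We may therefore take $\Omega_\epsilon=A(C\epsilon^{1-Nd}V+2\epsilon)$. ∎

*Proof of Theorem 4.1.* The defect $e=e_{\hat\phi}(X)$ of the true trajectory satisfies

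$$e\le\frac{\sqrt2}{N}\sum_{i<j}\int_0^T|\phi-\hat\phi|(r_{ij}(X_t))\,r_{ij}(X_t)\,dt .$$

Thus $\mathbb Ee^2\le C\eta^2$ and $e\le C\|\phi-\hat\phi\|_\infty$.

If $\hat\phi$ is repulsive, then $d_{\rm trj}\le Ae$ by Lemma A.2. This proves (i), and also (iii) in this case, since $\|\phi-\hat\phi\|_\infty\le2S$.

If $\hat\phi$ is attractive, Proposition B.1 and the bound $d_{\rm trj}\le\Delta$ give, for every $\epsilon>0$,

$$\mathbb E\,d_{\rm trj}^2\le C\epsilon+\Delta^2\,\mathbb P(e>\epsilon).$$

Bounding the probability by $C\eta^2/\epsilon^2$ and optimizing in $\epsilon$ gives (ii). Letting $\epsilon$ decrease to $C\|\phi-\hat\phi\|_\infty$ gives (iii). Statement (iii) is symmetric in the two kernels, which covers its remaining cases. Optimality was proved in Section 5.1. ∎

### B.2 Proof of Proposition 5.1

We rescale time by $\lambda$. This removes $\lambda$ from (4) and changes the horizon to $T'=\lambda T$.

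We also use the *truncated system*, in which $g_0$ is replaced by $\min(g_0,0)$. Its kernel is repulsive because $I\subset(0,\iota)$. By Lemma A.2, its solutions are unique and depend Lipschitz continuously on the initial state.

**Step 1: local equations.** Let $W$ be a product of small balls about the entries of $X^*$. On $W$ we require that the local formulas for $g_0$ apply, that $r_{24}\in I$, and that no other distance lie in $I$. Define

$$a_j=u_j-u_1-\iota\quad(j=2,3),\qquad z=D(\iota,v_1,v_2)-r_* .$$

Lemma A.3 gives $r_{1j}=D(\iota-|a_j|,v_1,v_j)$. In particular,

$$0\le z-(r_{12}-r_*)\le C|a_2|. \tag{6}$$

So the original and truncated systems agree on $W\cap\{z\le0\}$.

If $a_j\neq0$, agents $1$ and $j$ are joined by one minimizing geodesic. If $a_j=0$ there are two, and their associated vectors have equal $v$-components and opposite $u$-components. Put

$$m_i=\cosh^{-2}(\kappa|v_i|),\qquad P_j=\partial_sD(\iota-|a_j|,v_1,v_j),\qquad\beta=-m_2\,\partial_{u_2}r_{24}.$$

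All are positive near $X^*$. Since $D$ is even in $s$, the $u$-derivatives of $r_{23}$ are $O(|a_2|+|a_3|)$. Every solution in $W$ therefore satisfies, almost everywhere,

$$\begin{aligned}\dot a_2&=(m_1+m_2)q_2+m_1q_3+\epsilon\beta\psi(r_{24})+O(|a_2|+|a_3|),\\ \dot a_3&=m_1q_2+(m_1+m_3)q_3+O(|a_2|+|a_3|),\end{aligned} \tag{7}$$

where $q_2=(r_{12}-r_*)P_2\sigma_2$, $q_3=-P_3\sigma_3$ and $\sigma_j\in\operatorname{Sgn}a_j$.

The $v$-components of the velocity are continuous functions of the state. At $X^*$ they are $\dot v_1=0$ and $\dot v_2=\mathbf e+O(\epsilon)$, so $\dot z=\omega+O(\epsilon)$. At $X^*$ we also have $q_2=0$ and $(m_1+m_3)P_3=2$. After shrinking $W$ and taking $\epsilon_0$ small, both systems satisfy

$$\omega/2\le\dot z\le2\omega,\qquad\tfrac{d}{dt}|a_3|\le-1\ \text{ where }a_3\ne0. \tag{8}$$

Thus $a_3=0$ from time $|a_3(0)|$ onward. We can then use $\dot a_3=0$ to eliminate $q_3$ from (7). With (6), this gives

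$$\big|\dot a_2-p\,z\,\sigma_2-\epsilon\beta\psi(r_{24})\big|\le K|a_2|,\qquad p=\Big(m_2+\frac{m_1m_3}{m_1+m_3}\Big)P_2. \tag{9}$$

We choose $K\ge1$, independent of $\epsilon$ and $\psi$, so that also $1/K\le p,\beta\le K$ and $|\dot a_2|\le K$ on $W$.

**Step 2: the set $\mathcal U$.** Choose $\lambda$ so small that $\phi_0\in\mathcal K_{R,S/2}$ and that all solutions of either system from some neighborhood $W_0$ of $X^*$ stay in $W$ until time $T'$. For small $z_0\le\omega T'/12$, and for $\alpha>0$ to be chosen, put

$$\mathcal U=\{X\in W_0:\ -3z_0<z<-2z_0,\ \ |a_2|+|a_3|<\alpha\}.$$

This set is open. It is nonempty, as one sees by moving $x_2$ slightly toward $x_3$ from $X^*$. By (8), each solution from $\mathcal U$ reaches $z=0$ at a single time $\tau\le T'/2$.

Set $z_\epsilon=2K^2\epsilon$, and reduce $\epsilon_0$ so that $z_\epsilon\le z_0$. Then

$$\epsilon\beta|\psi|\le\frac{|z|}{2K}\quad\text{whenever }|z|\ge z_\epsilon. \tag{10}$$

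For $t\ge\alpha$, while $z\le-z_\epsilon$ and $a_2\ne0$, (9) and (10) give

$$\tfrac{d}{dt}|a_2|\le K|a_2|-\frac{|z|}{2K}. \tag{11}$$

We have $z\le-z_0$ until time $z_0/(2\omega)$. During that period, the right side of (11) is at most $-z_0/(4K)$ whenever $|a_2|\le z_0/(4K^2)$. Also $|a_2(\alpha)|\le(1+K)\alpha$.

For $\alpha$ small, depending only on $z_0,K,\omega$, the variable $a_2$ therefore vanishes at some time in $[\alpha,z_0/(2\omega)]$. By (11), it remains zero until $z=-z_\epsilon$.

**Step 3: the function $\varrho$.** Let $Y$ solve the truncated system with $\epsilon=0$ from $X_0\in\mathcal U$. Let $\tau_0$ be the time at which $z(Y)=0$, and define

$$\varrho(X_0)=r_{24}(Y_{\tau_0})\in I .$$

This function is continuous by Lemma A.2 and (8). Along $Y$, agent 4 is at rest and has no effect on the others. So $\varrho(X_0)$ is the distance from $x_4(0)$ to a point that does not depend on $x_4(0)$. Its level sets are null by Fubini's theorem.

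Now let $X$ be any solution for $\phi_{\epsilon\psi}$ from $X_0$. On $[0,\tau]$ it has defect $O(\epsilon)$ for the system solved by $Y$. Hence $\operatorname{dist}(X_\tau,Y_\tau)=O(\epsilon)$, and (8) gives $|\tau-\tau_0|=O(\epsilon)$. The time interval on which $|z(X_t)|\le z_\epsilon$ also has length $O(\epsilon)$. On this interval, therefore,

$$|r_{24}(X_t)-\varrho(X_0)|\le C_0\epsilon, \tag{12}$$

with $C_0$ independent of $X_0$, $\epsilon$ and $\psi$.

**Step 4: leaving the cut locus.** Assume $\psi(\varrho(X_0))>C_0\epsilon$. The other case follows by changing the signs of $a_2,\sigma_2,\psi$ in (9). By (12) and $|\psi'|\le1$, we have $\psi(r_{24})>0$ while $|z|\le z_\epsilon$.

While $-z_\epsilon\le z\le0$, inequality (9) gives $\dot a_2\ge-K|a_2|$ wherever $a_2<0$. Since $a_2$ starts this period at zero, Grönwall's inequality shows that $a_2\ge0$ throughout it. Just before $\tau$ we have $p|z|<\epsilon\beta\psi(r_{24})$, and so $(e^{Kt}a_2)'>0$. Thus $a_2(\tau)>0$.

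After $\tau$, and as long as $a_2>0$, we have $\sigma_2=1$ and

$$\dot a_2+Ka_2\ge\frac{z}{2K}\ge\frac{\omega(t-\tau)}{4K}.$$

Here we use positivity of $\psi(r_{24})$ for $z\le z_\epsilon$, and (10) for $z\ge z_\epsilon$. So $a_2$ never returns to zero. Since $\tau\le T'/2$,

$$a_2(T')\ge a_*:=\frac{\omega\,T'^2e^{-KT'}}{32K}.$$

The sets $W^\pm=\{X\in W:\pm a_2\ge a_*\}$ are a positive distance apart and do not depend on $\epsilon$ or $\psi$. This defines $c$.

**Step 5: uniqueness.** Until $z=0$, every solution solves the truncated system, so all solutions from $X_0$ agree up to time $\tau$. On $[\tau,T']$ they lie in $W\cap\{a_2>0\}$, where $r_{12}$ is smooth. There the right side differs from the truncated one by a locally Lipschitz vector field. The differential inequality in the proof of Lemma A.2 then holds locally with a larger constant, and gives uniqueness. ∎

### B.3 Proof of Theorem 4.2

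Take $\phi_0,\mathcal U,c$ from Proposition 5.1. Let $\nu$ be the image of $\mu|_{\mathcal U}$ under $\varrho$. It has no atoms. Each family of perturbations below is fixed before $\epsilon$ and is bounded in every $C^k$ norm. The corresponding kernels thus lie in $\mathcal V$ for small $\epsilon$.

**(a)** Given $X_0\in\mathcal U$, choose a perturbation with $\psi(\varrho(X_0))>0$. For small $\epsilon$, the solutions for $\phi_{\pm\epsilon\psi}$ end in $W^\pm$. Let $\epsilon\to0$ and apply (C).

**(b)** Choose a smooth $\psi_0$, supported in $I$, with $\nu(\operatorname{supp}\psi_0)<\delta$ and with $\psi_0(\varrho(X_0^m))>0$ for every training initial condition in $\mathcal U$. Choose a smooth $\chi\ge0$ that is positive exactly on $I\setminus\operatorname{supp}\psi_0$.

After embedding $\mathcal M$ in a Euclidean space, the exact data form a point of $\mathbb R^n$ for some $n$. For $\theta\in\mathbb S^n$ put

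$$\psi_\theta(r)=\psi_0(r)+\chi(r)\sum_{j=0}^n\theta_jr^j .$$

Scale $\psi_0$ and $\chi$ so that every $\psi_\theta$ is a perturbation.

Fix $\epsilon$ and $k$, and generate the training trajectories with the Lipschitz field $f^k_{\phi_{\epsilon\psi_\theta}}$. The resulting data define a continuous map $\mathbb S^n\to\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points. Letting $k\to\infty$ and applying (C), we obtain $\theta_\epsilon\in\mathbb S^n$ and solutions of (3), for the two parameters $\pm\theta_\epsilon$, with identical exact data.

Along a sequence $\epsilon\to0$ we have $\theta_\epsilon\to\theta_*\in\mathbb S^n$. The polynomial with coefficients $\theta_*$ has finitely many zeros. Suppose $\varrho(X_0)$ is neither one of these zeros nor in $\operatorname{supp}\psi_0$. Then the two numbers $\psi_{\pm\theta_\epsilon}(\varrho(X_0))$ converge to nonzero limits of opposite signs. For all small $\epsilon$ in the sequence, Proposition 5.1 gives unique solutions, one ending in $W^+$ and the other in $W^-$.

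Such $X_0$ have measure greater than $\mu(\mathcal U)-\delta$. By Fatou's lemma, a single sufficiently small $\epsilon$ works on a set of measure greater than $\mu(\mathcal U)-\delta$.

At the training initial conditions in $\mathcal U$ we have $\psi_{\pm\theta_\epsilon}(\varrho)=\psi_0(\varrho)>0$. Their solutions are therefore also unique for small $\epsilon$.

**(c)** Divide $I$ into $Q$ intervals of equal $\nu$-measure. Let $\psi_k$ be a perturbation that is positive in the interior of the $k$th interval and zero elsewhere. Draw $\theta$ uniformly from $\{-1,1\}^Q$ and use the kernel (4) with $\psi=\sum_k\theta_k\psi_k$. For small $\epsilon$, the disjoint sets

$$\mathcal U_k=\{X_0\in\mathcal U:\psi_k(\varrho(X_0))>C_0\epsilon\}$$

each have measure at least $0.9\,\mu(\mathcal U)/Q$. From $\mathcal U_k$ the solution is unique and ends in $W^{\theta_k}$.

Let $\mathcal D$ be the rounded data, and let $J$ be the number of possible records. The training initial conditions are independent of $\theta$. Given them, the data at time zero depend on at most $M\binom N2$ signs. The mutual information therefore satisfies

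$$\sum_{k=1}^Q\mathsf I(\theta_k;\mathcal D)\le\mathsf I(\theta;\mathcal D)\le H:=M\tbinom N2\log2+\log J .$$

The first inequality uses independence of the signs. The number $H$ does not depend on $Q$ or $\epsilon$.

Let $s_k$ be the total variation distance between the laws of $\mathcal D$ given $\theta_k=1$ and given $\theta_k=-1$. Pinsker's inequality gives $s_k^2\le2\,\mathsf I(\theta_k;\mathcal D)$. Every guess of $\theta_k$ from $\mathcal D$ is wrong with probability at least $(1-s_k)/2$.

For fixed $X_0\in\mathcal U_k$, guess $\theta_k$ according to which of $W^\pm$ is nearer to $\hat X_T$. A wrong guess implies $d_{\rm trj}(X,\hat X)\ge c$. Averaged over $\theta$, the probability in (c) is thus at least

$$\frac{0.9\,\mu(\mathcal U)}{Q}\sum_{k=1}^Q\frac{1-s_k}{2}\ \ge\ 0.45\,\mu(\mathcal U)\Big(1-\sqrt{2H/Q}\Big).$$

For large $Q$ this exceeds $\mu(\mathcal U)/3$. Some $\theta$ attains at least the average. ∎

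### B.4 Proof of Corollary 4.3

Theorem 4.2(c) gives $\mathfrak R_M(R)\ge c^2\mu(\mathcal U)/3$, which is the lower bound.

If $R\le\iota$ or $\iota=\Delta$, every kernel in $\mathcal K_{R,S}$ is attractive or repulsive. Choose measurably a kernel $\hat\phi\in\mathcal K_{R,S}$ that reproduces the observed initial velocities, and predict with one of its solutions. Almost surely, no initial pair is on the cut locus. Then $\|\phi-\hat\phi\|_\infty\le b_M$, where

$$b_M=\sup\big\{\|\varphi\|_\infty:\ \varphi\in\mathcal K_{2S},\ F_\varphi(X_0^m)=\{0\}\text{ for }m\le M\big\}.$$

The sequence $b_M$ is nonincreasing, and the initial conditions are almost surely dense. If $b_M$ had a positive limit, compactness of $\mathcal K_{2S}$ would give $\varphi\ne0$ whose field vanishes at all of them. By continuity, the field would vanish at every state with no pair on the cut locus. Taking $x_2=\dots=x_N$ gives $r\varphi(r)=0$ for all $r<\Delta$, a contradiction.

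Thus $b_M\to0$ almost surely. Theorem 4.1(iii) and bounded convergence give $\mathfrak R_M(R)\le C\,\mathbb Eb_M\to0$.

The last assertion follows because a closed orientable surface of constant curvature is a round sphere, a flat torus or a hyperbolic surface. ∎
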